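# Semidefinite Verification of Deep Random Binary Neural Networks: A Depth-Free Guarantee and the Exact Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, Semidefinite Programming (SDP) relaxations verify Binary Neural Networks (BNNs) better than linear relaxations do. We determine how far they are from the truth on wide networks with random ternary weights. The first-order relaxation bounds the number of last-layer neurons that an attack can flip within an absolute constant factor. This factor is the same for every depth and radius, and for both $\|.\|_2$ and $\|.\|_\infty$ attacks. Single-neuron linear relaxations return the trivial bound.

For small $\|.\|_2$ attacks on sparse networks, we identify the limiting relaxation gap exactly. With $L$ hidden layers, it lies between $(\pi^3/8)^{1-2^{1-L}}$ and $(\pi^3/2)^{1-2^{1-L}}$. The standard ways of tightening do not reduce it. At width $n$ and fan-in $n^{o(1)}$, it survives $n^{1-o(1)}$ orders of the moment hierarchy, all valid inequalities in $n^{1-o(1)}$ variables, and branching into $\exp(n^{1-o(1)})$ subproblems.

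## 1 Introduction

A BNN has weights in $\{-1,0,1\}$ and sign activations. Verifying it means proving that no admissible perturbation of an input changes its decision. Exact methods based on satisfiability or integer programming slow down sharply as the perturbation grows, partly because Linear Programming (LP) relaxes the sign function poorly.

Yang et al. (2025) encoded this task as a polynomial optimization problem. They tightened its first-order SDP relaxation with two-sided sign constraints and redundant inequalities, called tautologies, and proved that the result dominates the usual LP. They also raised the possibility of a convex relaxation barrier for BNNs, and proposed using SDP bounds inside branch and bound.

Dominating an LP says little about the distance to the true optimum. Does the error of the SDP accumulate over the layers? Can it be removed by more tautologies, a higher order, or branching? We answer these questions for random networks.

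### 1.1 Contribution

- We prove a deterministic bound on the first-order relaxation whose constant does not depend on the depth (Theorem 3.1). On random BNNs, sparse or fully connected, it is within an absolute constant of the true optimum. The strongest single-neuron LP is vacuous on the same networks (Theorem 3.2).
- We compute the true optimum at small radius, and bound the SDP value by an explicit two-dimensional recursion (Theorem 4.1).
- We prove that this recursion gives the exact SDP value on sparse networks, and that the value does not improve up to nearly linear order (Theorem 5.1). It also persists under local cuts and under branch and bound.

### 1.2 Related works

**SDP-based verification methods:** Raghunathan et al. (2018) separate SDP from LP on random ReLU networks with one hidden layer. Zhang (2020) and Azuma et al. (2026) give conditions for exactness with one ReLU layer. Barriers for other convex relaxations appear in Salman et al. (2019) and Mao et al. (2024). We are not aware of an earlier approximation guarantee, or of a matching hierarchy lower bound, for deep BNNs.

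**BNN verification:** The convex hull of a single neuron is described by Han and Gómez (2021) and Kim and Luedtke (2025). The propagation of a *fixed* perturbation through random sign layers is classical (Amari, 1974); see also Jonasson et al. (2023). Our upper bounds cover all perturbations and all SDP solutions at once.

**Hierarchy lower bounds:** Building pseudo-distributions from pairwise independent laws on closed sets is due to Benabbas et al. (2012), Barak et al. (2015) and Kothari et al. (2017); see also Chan et al. (2024). Their theorems do not apply directly, since a neuron is correlated with its inputs and feeds further neurons. We adapt their approach, with a closure in the style of Hrushovski (1993). We also borrow the use of Grothendieck's inequality from Guédon and Vershynin (2016), and the duality for limited independence used by Benjamini et al. (2012).

### 1.3 Notations and preliminaries

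The submatrix of $A$ with rows $S$ and columns $J$ is $A[S,J]$, and $\|A\|$ is the operator norm. The standard Gaussian distribution function is $\Phi$, and $c_0:=\sqrt{2/\pi}$. The letters $c,C$ denote positive constants.

"With high probability" (w.h.p.) refers to $n\to\infty$ with the depth $L$ and the radius $\varepsilon$ fixed. We write $o_\varepsilon(1)$ for a quantity that vanishes when afterwards $\varepsilon\to0$. For $\varepsilon\in(0,1]$, set
$$\eta_\ell:=\varepsilon^{(4/3)2^{-\ell}},\qquad\text{so that}\qquad \eta_1=\varepsilon^{2/3},\quad \eta_\ell=\sqrt{\eta_{\ell-1}}.$$

Besides standard probability, we use two results.

1. **Norm bound** (Bandeira and van Handel, 2016, Theorem 3.1 and Corollary 3.2). Let $X$ have at most $n$ rows and columns, and entries $\pm b_{ij}$ with independent uniform signs. Let $\sigma_1,\sigma_2$ be the largest Euclidean norms of a row and of a column. For $0<\zeta\le1/2$,
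$$\mathbb E\|X\|\le(1+\zeta)\big(\sigma_1+\sigma_2+C_\zeta\max|b_{ij}|\sqrt{\log n}\big).$$
2. **Grothendieck's inequality.** If $|\theta^\top M\theta'|\le1$ for all sign vectors $\theta,\theta'$, then $|\langle M,\Sigma\rangle|\le2$ for every $\Sigma\succeq0$ with diagonal entries at most $1$.

## 2 Main ingredients

### 2.1 Random Binary Neural Networks

The input layer and the $L\ge2$ hidden layers have width $n$, and $x_\ell=\operatorname{sign}(W^{[\ell]}x_{\ell-1})$ with $\operatorname{sign}(0)=1$. The weights are independent. Each equals $1$ or $-1$ with probability $s/(2n)$ each, and $0$ otherwise. We assume that the average fan-in $s=s(n)\le n$ satisfies $s/\log n\to\infty$.

Fix an input $\bar x_0\in\{-1,1\}^n$, with activations $\bar x_\ell$. An attack is a real vector $x_0$ with $\|x_0-\bar x_0\|_2\le\varepsilon\sqrt n$.

### 2.2 Problem formulation

Introduce
$$u_\ell:=\frac{\mathbf 1-\bar x_\ell\odot x_\ell}2,\qquad A_\ell:=\frac{\operatorname{diag}(\bar x_\ell)W^{[\ell]}\operatorname{diag}(\bar x_{\ell-1})}{\sqrt s},\qquad z_\ell:=A_\ell\mathbf 1,\qquad y_\ell:=2A_\ell u_{\ell-1}.$$
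For $\ell\ge1$, the bit $u_{\ell,i}$ indicates a flipped neuron, $z_{\ell,i}\ge0$ is its margin, and $y_{\ell,i}$ is its displacement towards the threshold. The largest fraction of last-layer neurons that can be flipped is
$$
\Delta:=\max\ \frac1n\sum_iu_{L,i}\quad\text{s.t.}\quad
\begin{cases}
u_{\ell,i}^2=u_{\ell,i},\\
u_{\ell,i}(y_{\ell,i}-z_{\ell,i})\ge0,\\
(1-u_{\ell,i})(z_{\ell,i}-y_{\ell,i})\ge0,\\
4\|u_0\|_2^2\le\varepsilon^2n,
\end{cases}\tag{1}
$$
where $1\le\ell\le L$ and $1\le i\le n$. The two sign constraints are those of Yang et al. (2025, Section 4).

**Remark 2.1 (Adversarial attacks).** The score $\langle\bar x_L,x_L\rangle-(1-2\gamma)n$ stays positive exactly when $\Delta<\gamma$. For any ternary output layer, trained or not, a difference of two class scores changes by at most $4n\Delta$. Upper bounds on $\Delta$ are therefore robustness certificates.

### 2.3 Moment relaxations

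The order-$d$ relaxation (Lasserre, 2001) optimizes over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2d$. They must satisfy $\tilde{\mathbb E}1=1$, vanish on multiples of the equations, and be nonnegative on squares and on squares multiplied by an inequality. Its value $\Delta^d\ge\Delta$ is nonincreasing in $d$. Adding tautologies can only lower it, so our upper bounds also hold for the relaxation of Yang et al.

A first-order solution is a Gram matrix. It consists of a unit vector $\mathbf e$ and vectors $\mathbf u_{\ell,i}$, which define $\mathbf y_{\ell,i}$ linearly. Each hidden neuron satisfies
$$p:=\|\mathbf u\|^2=\langle\mathbf u,\mathbf e\rangle,\qquad\langle\mathbf u,\mathbf y-z\mathbf e\rangle\ge0,\qquad\langle\mathbf e-\mathbf u,z\mathbf e-\mathbf y\rangle\ge0.\tag{2}$$
We put $\delta_\ell:=\frac1n\sum_i\|\mathbf u_{\ell,i}\|^2$. The objective is $\delta_L$, and $\delta_0\le\varepsilon^2/4$.

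## 3 Comparison of LP and SDP bounds with the true optimum

Let $S_\ell(T):=\{i:z_{\ell,i}\le T\}$.

**Definition 3.1.** A network is *$\Lambda$-regular*, where $\Lambda\ge1$, if for all $\ell\ge1$ and $T\ge\varepsilon$,
$$\|A_\ell\|^2\le\Lambda,\qquad|S_\ell(T)|\le\Lambda Tn,\qquad\|A_\ell[S_\ell(T),S_{\ell-1}(T)]\|^2\le\Lambda T\quad(\text{if }\ell\ge2).$$

The first two conditions give only $\delta_\ell\le C\delta_{\ell-1}^{1/3}$, whose exponent is too small. The third says that the vulnerable neurons of consecutive layers are weakly connected, and the relaxation exploits this.

**Theorem 3.1.** *Every $\Lambda$-regular network, of any depth, satisfies $\Delta^1\le(40\Lambda)^2\eta_L$.*

*Proof.* By (2), $zp\le\sqrt p\,\|\mathbf y\|$. Hence
$$z_{\ell,i}^2p_{\ell,i}\le\|\mathbf y_{\ell,i}\|^2,\qquad B_\ell:=\frac1n\sum_iz_{\ell,i}^2p_{\ell,i}\le4\Lambda\delta_{\ell-1}.\tag{3}$$
In particular, $\delta_1\le\Lambda\eta_1+B_1/\eta_1^2\le2\Lambda\eta_1$.

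Let $\ell\ge2$ and $T\ge\varepsilon$. Split layer $\ell-1$ into $S_{\ell-1}(T)$ and the shells $2^{k-1}T<z\le2^kT$, $k\ge1$. Shell $k$ contributes at most $4B_{\ell-1}/(4^kT^2)$ to $\delta_{\ell-1}$. Its block with rows $S_\ell(T)$ has squared norm at most $\Lambda2^kT$. The triangle inequality gives
$$\Big(\frac1n\sum_{i\in S_\ell(T)}\|\mathbf y_{\ell,i}\|^2\Big)^{1/2}\le2\sqrt\Lambda\Big(\sqrt{T\delta_{\ell-1}}+5\sqrt{B_{\ell-1}/T}\Big).$$
By (3), the neurons with $T/2<z_{\ell,i}\le T$ contribute at most $32\Lambda(\delta_{\ell-1}/T+25B_{\ell-1}/T^3)$ to $\delta_\ell$. Summing over $2T,4T,\dots$ yields
$$\frac1n\sum_{z_{\ell,i}>T}p_{\ell,i}\le32\Lambda\Big(\frac{\delta_{\ell-1}}T+\frac{16\Lambda\delta_{\ell-2}}{T^3}\Big).\tag{4}$$
Assume that $\delta_k\le(40\Lambda)^2\eta_k$ for $k<\ell$, which holds for $k=0,1$. Take $T=40\Lambda\eta_\ell$ and add $|S_\ell(T)|/n$ to (4). Then $\delta_\ell\le(1320\Lambda^2+13\Lambda)\eta_\ell\le(40\Lambda)^2\eta_\ell$. ∎

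Inequality (4), or (3) when $\ell=1$, also gives the tail bound
$$\frac1n\sum_{z_{\ell,i}>T}p_{\ell,i}\le\frac{C_\Lambda\eta_\ell^2}T\qquad(T\ge\eta_\ell).\tag{5}$$

Let $\Delta_{\rm LP}$ be the bound obtained by replacing the graph of each neuron with its exact convex hull. The graph is taken over the input region in layer $1$, and over all binary inputs in later layers.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every $L\ge2$ and $\varepsilon\in(0,1]$, a random BNN satisfies w.h.p.*
$$C^{-1}\eta_L\le\Delta\le\Delta^1\le C\eta_L,\qquad\Delta_{\rm LP}=1-o(1).$$
*The same holds for the input region $\|x_0-\bar x_0\|_\infty\le\varepsilon$, encoded by $4u_{0,j}^2\le\varepsilon^2$.*

The proof is in Appendices A.1 and A.2.

## 4 The value of the first-order SDP relaxation

Suppose that the displacement of a neuron has variance $\sigma^2$, and that its mean lies $\tau$ below the threshold. By Cauchy–Schwarz, (2) confines $p$ to the Cantelli interval
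$$I(\tau,\sigma^2):=\Big\{p\in[0,1]:\ \max\big(\tau p,\,-\tau(1-p)\big)\le\sigma\sqrt{p(1-p)}\Big\}.\tag{6}$$
For $\tau>0$, this is $[0,\sigma^2/(\sigma^2+\tau^2)]$. Also, $I(-\tau,\sigma^2)=1-I(\tau,\sigma^2)$.

We describe layer $\ell$ by a *state* $(m,r)$ with $0\le r\le m$. It stands for the averages of $p$ and of $p(1-p)$ over the layer, divided by $\eta_\ell$. Put $q:=m-r$. After rescaling, the next layer sees Gaussian mean displacements $\mu$ of variance $4q$, and fluctuations of variance $4r$. Its margins $t>0$ have intensity $c_0\,dt$, so $\tau=t-\mu$ has intensity
$$\lambda_q(d\tau):=c_0\,\Phi\big(\tau/(2\sqrt q)\big)\,d\tau,\qquad\lambda_0(d\tau):=c_0\mathbf 1_{\tau>0}\,d\tau.$$
For $\alpha\in[1/2,1]$, let $P_\alpha(\tau)$ be the point of $I(\tau,4r)$ nearest to $\alpha$, and define
$$\mathcal T_\alpha(m,r):=\Big(\int P_\alpha\,d\lambda_q,\ \int P_\alpha(1-P_\alpha)\,d\lambda_q\Big).\tag{7}$$
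The *initial states* are
$$(m_1,r_1)=\Big(c_0\!\int_0^\infty\! p,\ c_0\!\int_0^\infty\! p(1-p)\Big),\quad\text{where }\ 0\le p(t)\le1,\quad c_0\!\int_0^\infty\! t^2p(t)\,dt\le1.\tag{8}$$

Let $\kappa_L$ be the supremum of the first coordinate of $\mathcal T_{\alpha_L}\circ\dots\circ\mathcal T_{\alpha_2}(m_1,r_1)$ over all initial states and all $\alpha_\ell$. Finally, set
$$m_*:=(6/\pi)^{1/3},\qquad\kappa_L^*:=(4/\pi^2)^{1-2^{1-L}}\,m_*^{2^{1-L}}.$$

**Theorem 4.1.** *Fix $L\ge2$ and $\zeta>0$. For every sufficiently small $\varepsilon$, w.h.p.,*
$$|\Delta/\eta_L-\kappa_L^*|\le\zeta,\qquad\Delta^1/\eta_L\le\kappa_L+\zeta.$$
*Moreover,*
$$(\pi^3/8)^{1-2^{1-L}}\le\kappa_L/\kappa_L^*\le(\pi^3/2)^{1-2^{1-L}}.\tag{9}$$

Thus the small-radius gap is less than $16$ at every depth and every admissible fan-in. The proof is in Appendices A.3 and A.4.

## 5 Higher orders, tautologies and branching

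**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Fix $L\ge2$ and $\zeta>0$, assume that $s\le n^{1/(2CL^2)}$, and let $d:=\lfloor n/s^{CL^2}\rfloor$. For every sufficiently small $\varepsilon$, w.h.p.,*
$$(\kappa_L-\zeta)\eta_L\le\Delta^d\le\Delta^1\le(\kappa_L+\zeta)\eta_L.$$
*The lower bound persists after adding all polynomial inequalities in at most $d$ variables that are valid for (1). Moreover, every tree that branches on hidden neurons and has at most $2^d$ leaves has a leaf at which this strengthened order-$d$ relaxation has value at least $(\kappa_L-\zeta)\eta_L$.*

The added inequalities include the tautologies of Yang et al., exact pre-activation bounds, and all valid cuts on small groups of neurons and their inputs. The proof is in Appendices A.5 and A.6.

**Corollary 5.1.** *In this setting, consider the score of Remark 2.1. As $n\to\infty$ and then $\gamma\to0$, its robustness radius is asymptotic to $(\gamma/\kappa_L^*)^{3\cdot2^{L-2}}$. The radius certified at any order from $1$ to $d$ is asymptotic to $(\gamma/\kappa_L)^{3\cdot2^{L-2}}$.*

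*Proof.* All values are monotone in $\varepsilon$, and $\varepsilon=\eta_L^{3\cdot2^{L-2}}$. ∎

The ratio of the two radii does not depend on the width. By (9), it is at least $(\pi^3/8)^{3(2^{L-1}-1)/2}$, which is doubly exponential in the depth.

## 6 Conclusion and Future Works

On random BNNs, the relative error of the first-order bound stays bounded as the depth grows. On sparse random BNNs, the remaining error is a barrier for the hierarchy up to nearly linear order, with or without branching.

The sharp constants concern $\|.\|_2$ attacks of small radius, and the matching lower bound requires the fan-in to be at most a small power of the width. Extending it to fully connected networks remains open. For trained networks, only Theorem 3.1 applies, and it would be useful to measure $\Lambda$ or to penalize it during training.

## A Theoretical Discussion

Given the earlier layers, the rows $w$ of $W^{[\ell]}\operatorname{diag}(\bar x_{\ell-1})/\sqrt s$ are i.i.d., and the rows of $A_\ell$ are $\operatorname{sign}(\langle w,\mathbf 1\rangle)w$. The entries of $w$ are independent and symmetric, with variance $1/n$ and size at most $s^{-1/2}$. The central limit theorem (CLT) therefore applies to any fixed number of forms $\langle w,\theta\rangle$, uniformly over $\theta\in[-1,1]^n$ and with convergence of moments. In particular,
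$$|S_\ell(T)|/n\to2\Phi(T)-1\le c_0T\quad\text{in probability}.\tag{10}$$

### A.1 Random networks are regular

**Lemma A.1.** *Fix $T>0$ and $\theta\in(0,1)$. Let $J$ be a set of at most $(1-\theta)n$ columns, determined by the layers before $\ell$. Then, w.h.p.,*
$$\|A_\ell[S_\ell(T),J]\|\le\sqrt{|J|/n}+T^{1/2}\theta^{-1/4}+o(1).$$

*Proof.* Condition on the columns in $J$. The other columns add to each pre-activation an independent, asymptotically Gaussian term of variance at least $\theta$. So the events $i\in S_\ell(T)$ are independent, with probability at most $T/\sqrt\theta$. We can therefore couple $S_\ell(T)\subseteq S'$, where $S'$ is independent of these columns and contains each row with probability $\min(1,T/\sqrt\theta)$.

Since $s/\log n\to\infty$, Chernoff's bound shows that the rows and columns of $W^{[\ell]}[S',J]/\sqrt s$ have squared norms at most $|J|/n+o(1)$ and $T/\sqrt\theta+o(1)$, respectively. Condition on the support of this matrix. Apply the norm bound of Section 1.3, followed by Talagrand's concentration inequality for the signs. ∎

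For dyadic $T\in[\varepsilon,1]$, apply the lemma with $\theta=1/2$ to the two halves of $S_{\ell-1}(T)$. This gives $\|A_\ell[S_\ell(T),S_{\ell-1}(T)]\|^2\le8T$. The norm bound also gives $\|A_\ell\|\le2+o(1)$. Hence the network is $16$-regular w.h.p.

For $T\le1/2$, we can instead split the columns of $A_1$ into groups of sizes about $(1-T)n$ and $Tn$. This gives, w.h.p.,
$$\|A_1[S_1(T),\,\cdot\,]\|\le1+CT^{1/4}.\tag{11}$$

### A.2 A randomized attack on the first layer

**Lemma A.2.** *Fix an initial state (8) and $\zeta>0$. For small $\varepsilon$, the following holds w.h.p. From $W^{[1]}$ alone, one can construct independent bits $\xi_1,\dots,\xi_n$ and an admissible input $u_0(\xi)$ such that the flip probabilities $p_i=\mathbb P_\xi(u_{1,i}=1)$ have state within $\zeta$ of $(m_1,r_1)$.*

*Proof.* We drop the layer index $1$. By approximation in $L^1$, assume that the function $p$ in (8) is continuous and compactly supported, and that $(1+\zeta')^2c_0\int t^2p<1$ for some $\zeta'\in(0,1)$. Let $\xi_i$ have mean $p(z_i/\eta)$, and put
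$$a_i:=(1+\zeta')z_i\xi_i,\qquad g:=A^\top a.$$
Probabilities are first taken over the weights and $\xi$ jointly.

The vectors $a_iA_{(i,:)}$ are i.i.d., with exchangeable entries of size $O(s^{-1/2})$ that sum to $a_iz_i$. Hence
$$\mathbb Eg_j=\mathbb E[a_iz_i],\qquad\operatorname{Var}g_j=\mathbb Ea_i^2+o(1),\qquad\operatorname{Cov}(g_j,g_{j'})=O(1/n)\quad(j\ne j').$$
Two coordinates of $g$ are thus asymptotically independent Gaussians, with convergence of moments. So $\|g\|^2/n$ tends in probability to
$$b:=\lim\big(\mathbb Ea_i^2+\mathbb E[a_iz_i]^2\big)\le(1+\zeta')^2\varepsilon^2c_0\!\int t^2p+O(\varepsilon^4)<\varepsilon^2.$$
For the same reason, $\|a\|^2\le\|g\|^2+o(n)$ and $\sum_jg_j^4\le3\varepsilon^4n$ w.h.p.

We now modify $g$ so that it is admissible for every $\xi$. Write $j\sim k$ if input $j$ feeds neuron $k$. Let $s_0=(1-o(1))s$ be the least number of neurons fed by an input. Define
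$$\chi_k:=\mathbf 1\Big\{\sum_{j\sim k}g_j^2\le\varepsilon^2s_0\Big\},\qquad2u_{0,j}:=g_j\cdot\operatorname*{avg}_{k\sim j}\chi_k.$$
Every bracket in the following identity is nonnegative:
$$\varepsilon^2n-4\|u_0\|^2=\sum_j\Big[\frac{g_j^2}{s_0}\sum_{k\sim j}\chi_k-4u_{0,j}^2\Big]+\sum_k\Big[\varepsilon^2-\frac{\chi_k}{s_0}\sum_{j\sim k}g_j^2\Big].\tag{12}$$

Removing row $k$ changes each $g_j$ by $O(s^{-1/2})$ and makes $g$ independent of that row. By Chebyshev's inequality, $s^{-1}\sum_{j\sim k}g_j^2\to b$ in probability. Thus only $o(n)$ of the $\chi_k$ vanish, and Cauchy–Schwarz gives $\|2u_0-g\|^2=o(n)$.

Let $S:=S_1(\sqrt\eta)$, which contains the support of $a$. By (11),
$$\|A[S,\cdot]g-a_S\|^2=\|A[S,\cdot]g\|^2-2\|g\|^2+\|a\|^2=o_\varepsilon(1)\,\varepsilon^2n.$$
The same bound follows for $\|y_S-a_S\|^2$. If $u_{1,i}\ne\xi_i$, then $|y_i-a_i|\ge\zeta'z_i$. Using (3) outside $S$, we obtain for each $\theta>0$
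$$\#\{i:u_{1,i}\ne\xi_i\}\le|S_1(\theta\eta)|+\frac{\|y_S-a_S\|^2}{(\zeta'\theta\eta)^2}+\frac{16\varepsilon^2n}\eta\le(\theta+o_\varepsilon(1))\,\eta n.\tag{13}$$
For typical weights, this holds with probability $1-o(1)$ over $\xi$. Hence $\sum_i|p_i-p(z_i/\eta)|=o_\varepsilon(1)\eta n$, and (10) completes the proof. ∎

*Proof of Theorem 3.2.*

**Upper bound.** This is Theorem 3.1 with $\Lambda=16$. The $\|.\|_\infty$ constraints sum to the $\|.\|_2$ constraint, so it covers both norms.

**Lower bound.** The largest $m_1$ in (8) is $m_*$, attained by the indicator of $(0,m_*/c_0]$. By Lemma A.2, some attack that depends only on $W^{[1]}$ flips a fraction $(m_*-o_\varepsilon(1))\eta_1$ of layer $1$.

For $\|.\|_\infty$, fix one nonzero function $p$ in that proof and clip $g$ at $\pm K\varepsilon$. This moves $g$ by at most $3\varepsilon^2n/K^2$ in squared norm. For a small absolute $\theta$ and a large absolute $K$, the first inequality in (13) still leaves $c\eta_1n$ flips. By rescaling and monotonicity in $\varepsilon$, both norms allow $c\eta_1n$ flips for all $\varepsilon\le1$. We may assume that $c<4/\pi^2$.

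These attacks are independent of the later layers. The CLT and Sheppard's formula give
$$\delta_\ell=\tfrac2\pi\arcsin\sqrt{\delta_{\ell-1}}+o(1)\ge\tfrac2\pi\sqrt{\delta_{\ell-1}}-o(1).$$
Hence $\Delta\ge c\eta_L$. For $\|.\|_2$, we also obtain
$$\Delta\ge(\kappa_L^*-o_\varepsilon(1))\,\eta_L.\tag{14}$$

**The LP bound.** In layers $0$ and $1$, take the midpoint between this attack and the unperturbed point. Suppose that $u_{\ell-1}\in\{0,1/2\}^n$ has $\Omega(n)$ entries equal to $1/2$. W.h.p., every neuron of layer $\ell$ has $k=\Omega(s)$ such inputs, and satisfies $|z-y|=O(\sqrt{\log n})=o(\sqrt s)$.

The two extreme roundings of these inputs move $y$ by $\pm k/\sqrt s$. One flips the neuron and the other does not. So $u_\ell=\mathbf 1/2$ is feasible, and the induction continues.

In the last layer, give a small weight $\theta$ to the rounding that does not flip. Give weight $1-\theta$ to independent bits whose means restore the average $1/2$. Under the latter law, the mean of $y$ rises by $\Omega(\theta\sqrt s)$ and its variance is $O(1)$. Thus $u_{L,i}=1-\theta-o(1)$ is feasible. ∎

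### A.3 Properties of the recursion

For $a,b\ge0$, define
$$F(\tau,\sigma^2):=\max_{p\in I(\tau,\sigma^2)}\big(ap+bp(1-p)\big),\qquad\Psi_{a,b}(m,r):=\int F(\tau,4r)\,\lambda_{m-r}(d\tau).$$

**Lemma A.3.**

1. *Let $\mu\sim\mathcal N(0,4(m-r))$. If $V(\mu)\ge0$ is nondecreasing in $|\mu|$ and has mean $4r$, then $c_0\int_0^\infty\mathbb EF(t-\mu,V(\mu))\,dt\le\Psi_{a,b}(m,r)$.*
2. *$\Psi_{a,b}$ is nondecreasing in $m$ and in $r$.*
3. *If $am'+br'\le\Psi_{a,b}(m,r)$ for all $a,b\ge0$, then $(m',r')\le\mathcal T_\alpha(m,r)$ coordinatewise for some $\alpha$.*

*Proof.* (1) For $\tau>0$, let $\rho:=\sigma^2/(\sigma^2+\tau^2)$. Then $F(\pm\tau,\sigma^2)$ is a function of $\rho$, with derivative $(\pm a+b(1-2\rho))_+$. It is therefore concave in $\sigma^2$. The difference $F(-\tau,\sigma^2)-F(\tau,\sigma^2)$ is nonincreasing in $\rho$ and vanishes at $\rho=1$, so it is nonnegative.

By the symmetry of $\mu$, the integral in the statement equals $c_0\mathbb E\,\Gamma(|\mu|,V(\mu))$, where
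$$\Gamma(x,\sigma^2):=\int_0^\infty F(\tau,\sigma^2)\,d\tau+\frac12\int_0^x\big(F(-\tau,\sigma^2)-F(\tau,\sigma^2)\big)\,d\tau.$$
This function is nondecreasing in $x$. It is concave in $\sigma^2$, since each value of $F$ has a nonnegative total weight. Its derivative $\Gamma'$ in $\sigma^2$ is nonincreasing in $x$. The case $r=0$ is trivial. For $r>0$, concavity and Chebyshev's association inequality give
$$\mathbb E\,\Gamma(|\mu|,V)-\mathbb E\,\Gamma(|\mu|,4r)\le\mathbb E\big[\Gamma'(|\mu|,4r)(V-4r)\big]\le0.$$

(2) Monotonicity in $m$ follows from that of $\Gamma$ in $x$.

Next, $p\in I(\tau,\sigma^2)$ holds exactly when some centered variable of variance at most $\sigma^2$ is at least $\tau$ on an event of probability $p$, and at most $\tau$ elsewhere. Two-point laws give one direction, and Cauchy–Schwarz gives the other. Let $G\sim\mathcal N(0,4v)$. Apply this description conditionally on $G$ with threshold $\tau-G$, and add $G$ to the variable. Since the objective is concave in $p$,
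$$\mathbb EF(\tau-G,4r)\le F(\tau,4r+4v).$$
Integrating against $\lambda_{m-r-v}$ gives monotonicity in $r$.

(3) Write $\mathcal T_\alpha(m,r)=(M_\alpha,R_\alpha)$. The point $P_\alpha$ attains $F$ for $(a,b)=(2\alpha-1,1)$, and $P_1$ also attains it for $(a,b)=(1,0)$. Hence $m'\le M_1$ and $r'\le R_{1/2}$. If $m'\le M_{1/2}$, take $\alpha=1/2$. Otherwise, continuity gives an $\alpha$ with $M_\alpha=m'$, and the inequality for $(2\alpha-1,1)$ gives $r'\le R_\alpha$. ∎

*Proof of (9).* Let $(m',r')=\mathcal T_\alpha(m,r)$. By part 2,
$$m'\le\Psi_{1,0}(m,m)=c_0\int_0^\infty\frac{4m}{4m+\tau^2}\,d\tau=\sqrt{2\pi m}.$$
Thus $\kappa_L\le(2\pi)^{1-2^{1-L}}m_*^{2^{1-L}}$.

For the lower bound, take $\alpha=1$, and write $\rho=4r/(4r+\tau^2)$ and $\Phi=\Phi(\tau/(2\sqrt q))$. Then
$$m'=c_0\int_0^\infty(1-\Phi+\Phi\rho)\,d\tau\ge\sqrt{2\pi r},\qquad4r'\ge2c_0\int_0^\infty\rho(1-\rho)\,d\tau=\sqrt{2\pi r}.$$
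Starting from $p=\frac12\mathbf 1_{(0,m_*/c_0]}$, we have $4r_1=m_*$. Iteration gives $\kappa_L\ge(\pi/2)^{1-2^{1-L}}m_*^{2^{1-L}}$. Dividing both bounds by $\kappa_L^*$ proves (9). ∎

### A.4 The sharp upper bound

Fix $\ell\ge2$, and set $\eta:=\eta_\ell$, $\omega:=\log(1/\eta)$ and $J:=S_{\ell-1}(\omega\eta^2)$. W.h.p., $|J|\le\omega\eta^2n$. This is much smaller than the number of vulnerable neurons in layer $\ell$, which makes a union bound possible.

Let $\Theta\subset[-1,1]^J$ be the grid of mesh $1/\lceil\eta^{-2}\rceil$. With $X$ standard Gaussian in $\mathbb R^J$, put
$$t_i:=\frac{z_{\ell,i}}\eta,\qquad Y_i(\theta):=\frac1\eta\sum_{j\in J}(A_\ell)_{ij}\theta_j,\qquad G(\theta):=\frac{\langle X,\theta\rangle}{\eta\sqrt n}.$$

**Lemma A.4.** *Let $\psi$ be continuous and compactly supported on $[0,\infty)\times\mathbb R$. For small $\varepsilon$, w.h.p., for all $\theta,\theta',\theta''\in\Theta$ and $k\in\{0,1\}$,*
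$$\Big|\frac1{\eta n}\sum_i\psi(t_i,2Y_i(\theta))\big(Y_i(\theta')Y_i(\theta'')\big)^k-c_0\int_0^\infty\mathbb E\Big[\psi(t,2G(\theta))\big(G(\theta')G(\theta'')\big)^k\Big]dt\Big|\le\eta^{1/4}.$$

*Proof.* Condition on the earlier layers and fix the three vectors. To compute the mean of a summand, pass to the Gaussian limit. Let $Z_J$ be the contribution of $J$ to the signed margin. Given the entries in $J$, the signed margin has density $c_0/2+O(\eta+|Z_J|)$ at all points of size $O(\eta)$. Its sign is immaterial, because $G$ is symmetric. Since $\mathbb EZ_J^2\le\omega\eta^2$ and $\mathbb EG(\cdot)^2\le\omega$, the mean of the normalized sum is within $O(\eta\omega^{3/2})$ of the integral.

W.h.p., every row has at most $2\omega\eta^2s$ nonzero entries in $J$. Set a summand to zero when its row violates this, which changes its mean by $o(1)$. Given such a support, each $Y_i(\cdot)$ has sub-Gaussian tails with variance proxy $2\omega$. Given the entries in $J$, the summand is nonzero with probability $O(\eta)$. Its $j$-th absolute moment is thus at most $C\eta\,j!\,(C\omega)^j$.

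By Bernstein's inequality, a deviation of $\eta^{1/4}/2$ has probability at most $2\exp(-c\eta^{3/2}n/\omega^2)$. There are only $|\Theta|^3\le\exp(C\omega^2\eta^2n)$ triples. ∎

*Proof of Theorem 4.1.* In view of (9) and (14), only the two upper bounds remain. Suppose that one of them fails with nonvanishing probability for arbitrarily small $\varepsilon$. We can then select a sequence of $16$-regular networks, with $\varepsilon\to0$, on which it fails and for which:

- (11) holds at $T=\sqrt{\eta_1}$;
- $|S_\ell(t\eta_\ell)|/(\eta_\ell n)\to c_0t$ for all $\ell$ and $t>0$;
- Lemma A.4 eventually holds for each $\psi$ in a countable family that determines vague convergence.

Take solutions that witness the failure. By the proof of Theorem 3.1, their states are bounded. Along a subsequence, they converge to limits $(m_\ell,r_\ell)$. We pass to further subsequences without comment.

*(i) The first layer.* The measures $(\eta_1n)^{-1}\sum_ip_{1,i}\,\mathrm{Dirac}_{z_{1,i}/\eta_1}$ converge vaguely to $c_0p(t)\,dt$, with $0\le p\le1$. By (3) and (11), $c_0\int t^2p\le1$. By (5) and concavity, $m_1=c_0\int p$ and $r_1\le c_0\int p(1-p)$. So $(m_1,r_1)$ is dominated by an initial state.

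*(ii) Inputs outside $J$ are negligible.* Fix $\ell\ge2$ and $K$. Write $(m,r)=(m_{\ell-1},r_{\ell-1})$ and $q=m-r$. For $k\ge0$, consider the shell $2^k\omega\eta^2<z\le2^{k+1}\omega\eta^2$ of layer $\ell-1$. By (5), it contributes at most $C\eta^2/(2^k\omega)$ to $\delta_{\ell-1}$. Its block with rows $S_\ell(K\eta)$ has squared norm at most $C\min(1,K\eta+2^k\omega\eta^2)$. Together, these shells change $(\mathbf y_{\ell,i})_{t_i\le K}$ in norm by at most
$$C\big(\sqrt{K\eta^3/\omega}+\omega\eta^2\big)\sqrt n=o(\eta^{3/2}\sqrt n).$$

Round $(p_{\ell-1,j})_{j\in J}$ to $\theta\in\Theta$, which costs a further $O(\eta^2\sqrt n)$. Let $\Sigma$ be the Gram matrix of the vectors $\mathbf u_{\ell-1,j}-p_{\ell-1,j}\mathbf e$, $j\in J$. Then $\|\theta\|^2/(\eta^2n)\to q$ and $\operatorname{tr}\Sigma/(\eta^2n)\to r$. Put
$$\mu_i:=2Y_i(\theta),\qquad\sigma_i^2:=4\eta^{-2}A_\ell[i,J]\,\Sigma\,A_\ell[i,J]^\top.$$
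With $p_i=p_{\ell,i}$, the constraints (2) give
$$\max\big((t_i-\mu_i)p_i,\ (\mu_i-t_i)(1-p_i)\big)\le\sigma_i\sqrt{p_i(1-p_i)}+\varrho_i,\qquad\sum_{t_i\le K}\varrho_i^2=o(\eta n).\tag{15}$$

*(iii) Limiting means and variances.* By Lemma A.4 with $k=0$, the measures $(\eta n)^{-1}\sum_i\mathrm{Dirac}_{(t_i,\mu_i)}$ converge vaguely to $\nu:=c_0\,dt\otimes\mathcal N(0,4q)$. Now take $k=1$, and apply Grothendieck's inequality in $\theta',\theta''$:
$$\frac1{\eta n}\sum_i\psi(t_i,\mu_i)\sigma_i^2=c_0\int_0^\infty\mathbb E\Big[\psi(t,2G(\theta))\,\frac{4X^\top\Sigma X}{\eta^2n}\Big]dt+o(1).$$
Condition on the component of $X$ along $\theta$. It follows that the measures weighted by $\sigma_i^2$ converge to $V(\mu)\nu$. Here $V=4r$ if $q=0$, and otherwise
$$V(\mu)=4(r-r_0)+\frac{r_0\mu^2}q,\qquad r_0:=\lim\frac{\theta^\top\Sigma\theta}{\|\theta\|^2\eta^2n}\in[0,r].$$

*(iv) Conclusion.* The measures weighted by $p_i$ and by $p_i(1-p_i)$ converge to $\bar p\,\nu$ and $\bar v\,\nu$, where $\bar v\le\bar p(1-\bar p)$ by concavity. No mass escapes in $t$, by (5). None escapes in $\mu$, because the mass of $\{t\le K\}$ tends to $c_0K$. So $m_\ell=\int\bar p\,d\nu$ and $r_\ell=\int\bar v\,d\nu$.

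Pass to the limit in (15), using $2\sigma\sqrt v\le x\sigma^2+v/x$ for each rational $x>0$. This gives $\bar p\in I(t-\mu,V(\mu))$ almost everywhere. By Lemma A.3(1),
$$am_\ell+br_\ell\le\Psi_{a,b}(m_{\ell-1},r_{\ell-1})\qquad\text{for all }a,b\ge0.$$
By parts 2 and 3 and induction, the states are dominated by a trajectory of (7). Hence $m_L\le\kappa_L$.

For feasible points of (1), every $r_\ell$ is zero. Then $m_\ell\le\Psi_{1,0}(m_{\ell-1},0)=\frac2\pi\sqrt{m_{\ell-1}}$, so $m_L\le\kappa_L^*$. In both cases we have a contradiction. ∎

### A.5 Pairwise independent laws attain the recursion

**Lemma A.5.** *For every $\zeta>0$ there is $a_0>0$ with the following property. Let $y=\sum_ja_ju_j$ be a form in bits $u_j$, with $|a_j|\le a_0$ and $\sum a_j^2\le8$. Let $u$ be a Boolean function equal to $1$ when $y>z$, and to $0$ when $y<z$. Given marginals $p_j$, put*
$$\tau:=z-\sum a_jp_j,\qquad\sigma^2:=\sum a_j^2p_j(1-p_j),$$
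*and assume that $|\tau|\ge\zeta$. The values of $\mathbb Eu$ under pairwise independent laws with these marginals form a closed subinterval of $I(\tau,\sigma^2)$. Its endpoints are within $\zeta$ of those of $I(\tau,\sigma^2)$.*

*Proof.* These laws form a nonempty polytope, and the inclusion follows from Cauchy–Schwarz. By symmetry, it suffices to treat the upper endpoint. Consider a sequence of counterexamples with $\max|a_j|\to0$. If $\sigma\to0$ or $|\tau|\to\infty$, then $I$ shrinks to a point. We may therefore assume that $\sigma$ and $\tau$ have finite nonzero limits.

By smoothing a two-point law, choose $\tau'>\lim\tau/\sigma$ and a smooth, compactly supported density $R$ with respect to $\mathcal N(0,1)$. We choose them so that the resulting law has mean $0$, variance $1$, and mass at least $\lim\max I-\zeta/2$ above $\tau'$. For standard Gaussian $X$, integration by parts gives $\mathbb ER'(X)=\mathbb ER''(X)=0$.

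Fix a small $\theta>0$. Leave the bits with $p_j\notin[\theta,1-\theta]$ independent of everything else. They contribute at most $8\theta$ to the variance. Write the standardized sum over the other bits as $Y=\sum b_j\hat u_j$, where the $\hat u_j$ are standardized bits and $\sum b_j^2=1$. Under the product law, the mean value theorem and the CLT give, uniformly in $j\ne k$,
$$\mathbb ER(Y)=1+o(1),\qquad\mathbb E[R(Y)\hat u_j]=o(b_j),\qquad\mathbb E[R(Y)\hat u_j\hat u_k]=o(b_jb_k).$$
Hence the projection of $R(Y)-1$ onto the polynomials of degree at most two tends to zero in $L^2$.

By LP duality, the largest value of $\mathbb P(Y>\tau')$ under pairwise independence equals $\mathbb EQ$, for some quadratic polynomial $Q\ge\mathbf 1_{Y>\tau'}$. Since $Q\ge0$ and $\mathbb EQ\le1$, hypercontractivity gives $\|Q\|_2\le C_\theta$. Therefore
$$\mathbb EQ=\mathbb E[QR(Y)]+o(1)\ge\mathbb E[\mathbf 1_{Y>\tau'}R(Y)]+o(1)\ge\max I-\zeta/2+o(1).$$
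For small $\theta$, the event $Y>\tau'$ implies $y>z$, except with probability $\zeta/4$. This is a contradiction. ∎

Fix a nonzero initial state and parameters $\alpha_2,\dots,\alpha_L$ that nearly attain $\kappa_L$. Along their trajectory, $q>0$ throughout. Define the numbers $p_i$ in layer $1$ by Lemma A.2.

Consider a neuron $v$ in layer $\ell\ge2$, and call its inputs its *parents*. Choose a pairwise independent law $\nu_v$ on its parents, with marginals $p_j$, whose flip probability $p_v$ is nearest to $\alpha_\ell$. Then $p_v$ depends only on the earlier layers and on the row of $v$.

Let $M$ and $Q$ be the averages of $p_j$ and $p_j^2$ over layer $\ell-1$, and let $V:=1-4M+4Q$. For a random row $w$, we have $\sigma^2=4(M-Q)+o(1)$ in probability. By the CLT, $\tau=\operatorname{sign}(\langle w,\mathbf 1\rangle)\langle w,\mathbf 1-2p\rangle$ has the limiting density
$$x\longmapsto\frac{c_0}{\sqrt V}\,e^{-x^2/(2V)}\,\Phi\Big(\frac{(1-2M)\,x}{2\sqrt{V(Q-M^2)}}\Big).$$
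By Lemma A.5, $p_v$ is within $o(1)$, in probability, of the point of $I(\tau,\sigma^2)$ nearest to $\alpha_\ell$. By the law of large numbers, the averages of $p_v$ and $p_v(1-p_v)$ are within $o(1)$ of the corresponding integrals against this density.

Rescale $x$ by $\eta_\ell$, and let $\varepsilon\to0$ with $(M,M-Q)/\eta_\ell^2\to(m,r)$. The integrands have a $C/(1+x^2)$ bound on the right and a Gaussian bound on the left. By dominated convergence, the new state tends to $\mathcal T_{\alpha_\ell}(m,r)$. Choosing the tolerance in Lemma A.2 small enough, we conclude that for small $\varepsilon$, w.h.p.,
$$\frac1n\sum_{v\in\text{layer }L}p_v\ge(\kappa_L-\zeta/2)\,\eta_L.\tag{16}$$

### A.6 From local laws to a solution of high order

*Proof of Theorem 5.1.* The upper bound is Theorem 4.1. For the lower bound, we combine the laws $\nu_v$ into one functional.

Consider the graph whose vertices are the variables of (1) and whose edges are the nonzero weights. Let $e(X)$ count the edges inside $X$, and $e(X,D)$ those between $X$ and $D$. Put
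$$h:=L+3,\qquad\beta:=\frac1{13h},\qquad\beta':=\frac\beta{4h+2},\qquad N:=\frac n{(2h+2)s^{3/\beta'}}.$$
W.h.p., all degrees are at most $3s$, and
$$e(Y)\le(1+\beta')|Y|\quad\text{whenever }|Y|\le(2h+2)N.\tag{17}$$
Indeed, the union bound over sets of size $k$ gives $(C_Ls^{1+\beta'}(k/n)^{\beta'})^k\le(C_L/s)^k$.

**Step 1: cones.** Run the network on the input $u_0(\xi)$ of Lemma A.2. Every $\xi$ then gives a feasible point of (1). Place the bit $\xi_i$ at vertex $i$ of layer $1$. A vertex set *carries* a function of $\xi$ if the function depends only on the bits in that set.

For $v$ in layer $0$ or $1$, let $\mathcal K(v)$ be the ball of radius $4$ about $v$ in the subgraph on these two layers. For $v$ in a later layer, let $\mathcal K(v)$ be the union of $\{v\}$ and the sets $\mathcal K(j)$ over its parents $j$. Then $\mathcal K(v)$ carries $u_v$. Each of its vertices is joined to $v$ by a path of length at most $h$ inside it. For a vertex below layer $L$, length $h-1$ suffices.

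Call $D$ *hereditary* if $\mathcal K(v)\subseteq D$ for every $v\in D$ in layers $\ge2$. Every $\mathcal K(v)$ is hereditary, and so are unions and intersections of hereditary sets.

Call a vertex $v$ in a layer $\ge2$ *active* if $\mathcal K(v)$ induces a tree. Its ancestors in layers $\ge2$ are then active, and the sets $\mathcal K(j)$ of its parents are disjoint. Let $f_v(\xi)$ be the density of $\nu_v$ with respect to the product of its marginals, evaluated at the parents' values. Parents with $p_j\in\{0,1\}$ are ignored in this density. Set
$$\Pi_D:=\prod_{v\in D\text{ active}}f_v.$$
With $\mathbb E$ denoting expectation over $\xi$, induction on the layer gives
$$\mathbb E\,\Pi_{\mathcal K(v)}=1,\qquad\mathbb E[\Pi_{\mathcal K(v)}u_v]=p_v\qquad(v\text{ active or in layer }1).\tag{18}$$

**Step 2: closed sets.** A hereditary set $D$ is *closed* if
$$e(X)+e(X,D)\le(1+\beta)|X|\quad\text{for all }X\text{ disjoint from }D\text{ with }|X|\le N.\tag{19}$$
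The empty set is closed by (17). If $D$ and $D'$ are closed, so is $D\cap D'$. To see this, add (19) for $(X\setminus D,D)$ and for $(X\cap D,D')$.

Let $2|S|/\beta'\le N$. We claim that $\bigcup_{v\in S}\mathcal K(v)$ lies in a closed set of size at most $B|S|$, where $B:=2(3s)^{h+1}/\beta'$.

Start with $Y=S$ and $D=\bigcup_{v\in Y}\mathcal K(v)$. If $X$ violates (19), select $\lfloor(1+\beta)|X|\rfloor+1\le2|X|$ of the edges counted there. Add $X$ to $Y$. For each selected edge that ends in $D$, also add a path of length at most $h$ inside $D$ from that endpoint to the old $Y$. Then update $D$ and repeat.

The paths add at least as many edges as vertices. So one step raises $|Y|$ by at most $(2h+1)|X|$, and raises $e(Y)-|Y|$ by more than $\beta|X|$. Consequently,
$$e(Y)-|Y|\ge-|S|+2\beta'(|Y|-|S|).$$
By (17) and induction, $|Y|\le2|S|/\beta'$ after every step. The process therefore stops, which proves the claim.

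Suppose that $\mathcal K(v)$ is not closed. Apply one step to $S=\{v\}$ with a connected violating set $X$, which exists because both sides of (19) are additive over components. By (17), some selected edge ends in $\mathcal K(v)$. We obtain a connected set $Y\ni v$ with $|Y|\le2/\beta'$ and $e(Y)\ge|Y|$, so $Y$ contains a cycle.

The expected number of cycles of length at most $2/\beta'$ is $s^{O(L^2)}$. Only $s^{O(L^2)}$ vertices lie within distance $2/\beta'$ of each. If the constant $C$ of the theorem is large, then all but $o(n)$ neurons $v$ of layer $L$ are active and have $\mathcal K(v)$ closed. Call these neurons *good*. For large $C$, we also have $8B^2d\le N/(6h)$.

**Step 3: consistency.** Let $D,D'$ be closed, and let $D''\supseteq D\cup D'$ be hereditary with $|D''|\le N/(6h)$. We prove that
$$\mathbb E[\Pi_{D''}\varphi]=\mathbb E[\Pi_{D\cup D'}\varphi]\quad\text{for every }\varphi\text{ carried by }D\cup D'.\tag{20}$$

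We delete the extra factors one at a time, keeping the set of remaining factors closed under taking active ancestors. Let $U$ be the set of remaining active vertices outside $D\cup D'$ that are not ancestors of another remaining one. It is nonempty as long as extra factors remain. Call a parent $j$ of $v\in U$ *blocked* if $\mathcal K(j)$ meets $D\cup D'$, or meets $\mathcal K(v')$ for some other $v'\in U$.

Suppose that some $v\in U$ has at most two blocked parents. For an unblocked parent $j$, the bits in $\mathcal K(j)$ occur only in $\Pi_{\mathcal K(j)}$ and, through $u_j$, in $f_v$. By (18), integrating these bits averages $f_v$ over all but at most two of its arguments, under the product of the marginals. This average is $1$, by pairwise independence. So $f_v$ can be deleted.

Otherwise, every $v\in U$ has three blocked parents. They give three simple paths of length at most $2h$ that leave $v$ by different edges and end in $(U\setminus\{v\})\cup D\cup D'$. Stop each path when it first meets $D\cup D'$. Let $X$ be the set of vertices of all these paths that lie outside $D\cup D'$. Then $|X|\le6h|U|\le N$. Every vertex of $X$ has at least two neighbors in $X\cup D\cup D'$, and every vertex of $U$ has at least three. Hence
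$$2e(X)+e(X,D\cup D')\ge2|X|+|U|\ge\Big(2+\frac1{6h}\Big)|X|.$$
Adding (19) for $D$ and for $D'$ bounds the left side by $(2+2\beta)|X|$. Since $2\beta<1/(6h)$, this case is impossible, and (20) follows.

Define
$$\tilde{\mathbb E}\varphi:=\mathbb E[\Pi_D\varphi],$$
where $D$ is any closed set of size at most $N/(6h)$ that carries $\varphi$. Comparing two such sets with their intersection by (20) shows that the choice is immaterial. In particular, $\tilde{\mathbb E}1=1$. This defines $\tilde{\mathbb E}$ on monomials of degree at most $2d$, and we extend it linearly.

**Step 4: positivity.** Let $H\ge0$ be carried by a union of at most $2d$ sets $\mathcal K(v)$. We show that $\tilde{\mathbb E}[HP^2]\ge0$ for every polynomial $P$ of degree at most $d$, where $P^2$ is expanded into monomials.

Let $\mathcal F$ be the family of closed sets of size at most $4Bd$ that carry $H$. It is closed under intersection. For $D\in\mathcal F$, let $V_D$ be the space of functions carried by $D$. Every monomial of $P$ lies in some $V_D$. For $\varphi\in V_D$ and $\psi\in V_{D'}$, Steps 2 and 3 give
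$$\langle\varphi,\psi\rangle:=\tilde{\mathbb E}[H\varphi\psi]=\mathbb E[\Pi_{D\cup D'}H\varphi\psi].$$
This form is positive semidefinite on each $V_D$. The function $\Pi_{D'\setminus D}\psi$ is carried by $D'$. Integrating it over the bits in $D'\setminus D$ gives a function $\psi'\in V_{D\cap D'}$ with
$$\langle\varphi,\psi\rangle=\langle\varphi,\psi'\rangle.\tag{21}$$

Let $V_D^\circ$ consist of the elements of $V_D$ that are orthogonal to $V_{D'}$ for all $D'\subsetneq D$ in $\mathcal F$. Since the form is semidefinite on $V_D$, we have $V_D=V_D^\circ+\sum_{D'\subsetneq D}V_{D'}$. By induction, we can decompose each monomial, and hence $P$, as $\sum_D\varphi_D$ with $\varphi_D\in V_D^\circ$.

If $D\ne D'$, then $D\cap D'$ is a proper subset of one of them, and (21) gives $\langle\varphi_D,\varphi_{D'}\rangle=0$. Therefore
$$\tilde{\mathbb E}[HP^2]=\sum_D\langle\varphi_D,\varphi_D\rangle\ge0.$$

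This covers $H=1$ and every valid inequality in at most $d$ variables. Since $d>3s$, it includes the sign constraints. It also covers each bracket of (12). The terms $g_j^2\chi_k$ cancel one by one in (12), so the ball constraint is satisfied as well. The equations $u_v^2=u_v$ hold for every $\xi$. Thus $\tilde{\mathbb E}$ is feasible at order $d$.

By (18), $\tilde{\mathbb E}u_v=p_v$ for good $v$. Now (16) gives the required lower bound.

**Step 5: branching.** Walk down a tree with at most $2^d$ leaves, maintaining an event $E$ with $\tilde{\mathbb E}\mathbf 1_E>0$. Initially, $E$ is the sure event. At each node, consider a child with at most half of that node's leaves. If its literal has positive $\tilde{\mathbb E}$-probability jointly with $E$, add the literal to $E$ and move to that child. Otherwise, move to the other child and leave $E$ unchanged.

At the leaf, $E$ involves at most $d$ variables. Let
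$$\tilde{\mathbb E}'[\cdot]:=\tilde{\mathbb E}[\mathbf 1_E\,\cdot\,]/\tilde{\mathbb E}\mathbf 1_E.$$
This functional is feasible at order $d$, by Step 4 applied to $\mathbf 1_EH$. It satisfies every branching equation on the path, because each opposite literal has probability zero jointly with $E$.

The event $E$ is carried by a closed set $D$ of size at most $Bd$. Only $o(n)$ neurons $v$ have $\mathcal K(v)\cap D\ne\emptyset$. For every other good $v$, (20) and (18) give $\tilde{\mathbb E}'u_v=p_v$. By (16), the value at this leaf is at least $(\kappa_L-\zeta)\eta_L$. ∎
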